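# Expressive power of recurrent neural networks: shared weights, approximation and classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Khrulkov, Novikov and Oseledets proved that almost every Tensor Train (TT) recurrent network of width $r$, with $n$ features and $d$ inputs, can be reproduced by a shallow network only at width $\min(n,r)^{d/2}$ or more. Their theorem concerns exact reproduction of the score function and needs separate weights at each time step. We remove both restrictions.

First, for every even $d\ge4$ we prove the bound $\min(n,r)\min(n,r^2)^{d/2-1}$ for almost every network with shared weights. This confirms and strengthens their hypothesis on equal TT-cores. The bound is the exact complex CP-rank whenever $n>(r-1)^2$.

Second, we show that for Gaussian weights a comparable width is needed merely to correlate with the score function.

Third, we show that exponential width is needed just to output the same class labels, however large the weights of the shallow network are. For shared random orthogonal weights and $n\ge r^2$, this takes width $r^{(1/2-o(1))d}$ or more as $r,d\to\infty$.

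## 1 Introduction

A basic task in the theory of deep learning is to say what a deep architecture computes that a shallow one of similar size cannot. Tensor decompositions give precise answers for networks with multiplicative connections. Cohen et al. (2016) treated convolutional networks in this way, and Khrulkov et al. (2018) treated recurrent ones. The main theorem of the latter paper says that, for even $d$, almost every Tensor Train with $d$ modes of size $n$ and ranks $r$ has CP-rank at least $\min(n,r)^{d/2}$.

Two features of recurrent networks fall outside this theorem. Their weights are normally shared across time, a case that Khrulkov et al. leave as their Hypothesis 1. They are also used as classifiers, so a competing network does not have to reproduce their scores exactly. A large CP-rank by itself says nothing about labels, since a tensor of large rank can have only positive entries.

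This paper makes three contributions.

1. We find the largest matricization rank of a generic Tensor Train with equal cores. This proves Hypothesis 1 with a bound that is larger whenever $n>r\ge2$, and it determines the complex CP-rank for $n>(r-1)^2$ (Theorem 1).
2. We bound the correlation of a Gaussian TT-Network with any shallow network. For $n\ge r^2$, the resulting width is optimal up to a factor $C^d$, with $C$ an absolute constant (Theorem 2a).
3. We prove that a shallow network needs exponential width to classify as a random TT-Network does (Theorems 2b and 3).

All three rest on one $nr\times nr$ matrix, studied in Section 4, whose size does not depend on the sequence length.

## 2 Recurrent Networks and Tensors

Consider sequences $(i_1,\dots,i_d)$ of symbols from $[n]=\{1,\dots,n\}$, with one-hot features. A TT-Network of width $r$ assigns to such a sequence the score

$$
\mathcal X^{i_1\dots i_d}=u_{i_1}^{\top}A^{(2)}_{i_2}\cdots A^{(d-1)}_{i_{d-1}}v_{i_d},
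\qquad u_i,v_i\in\mathbb R^r,\quad A^{(t)}_i\in\mathbb R^{r\times r}.
\tag{1}
$$

This is the Tensor Train format (Oseledets, 2011). We collect the end cores into the $n\times r$ matrix $U$ with rows $u_i^\top$ and the $r\times n$ matrix $V$ with columns $v_i$.

In the *unshared* model all cores are separate parameters. In the *shared* model $A^{(2)}=\dots=A^{(d-1)}=A$.

A shallow network, or CP-Network, of width $R$ computes a sum of $R$ products $\phi_1(i_1)\cdots\phi_d(i_d)$. Whatever feature maps it uses, its table of scores $\mathcal Y$ has CP-rank at most $R$. We compare the two networks in three ways:

- **exact representation:** $\mathcal Y=\mathcal X$;
- **approximation:** the correlation $|\langle\mathcal X,\mathcal Y\rangle|/(\|\mathcal X\|_F\|\mathcal Y\|_F)$ is not small;
- **classification:** $\mathcal Y$ *agrees in sign* with $\mathcal X$, meaning that $\mathcal X^{i_1\dots i_d}\mathcal Y^{i_1\dots i_d}>0$ whenever $\mathcal X^{i_1\dots i_d}\ne0$.

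Throughout the paper,

$$
d=2k\ge4,\qquad q=\min(n,r),\qquad p=\min(n,r^2).
$$

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, and $\operatorname{avg}$ for the average over a finite set.

## 3 Matricizations and random matrices reminder

### 3.1 The odd-even matricization

Let $M(\mathcal Y)$ be the matrix with rows indexed by $(i_1,i_3,\dots,i_{d-1})$, columns indexed by $(i_2,i_4,\dots,i_d)$, and entries $\mathcal Y^{i_1\dots i_d}$. The map $M$ is linear and sends rank-one tensors to rank-one matrices. Therefore

$$
\operatorname{rank}M(\mathcal Y)\le\operatorname{rank}_{CP}\mathcal Y .
\tag{2}
$$

This holds over both $\mathbb R$ and $\mathbb C$. It also holds for border rank, since matrices of bounded rank form a closed set.

### 3.2 Random matrices

We use the following published facts.

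**(F1)** An $a\times b$ standard Gaussian matrix $G$ with $a\ge b$ satisfies $\mathbb E\|G\|\le\sqrt a+\sqrt b$ and
$$\Pr[s_{\min}(G)\le\sqrt a-\sqrt b-t]\le e^{-t^2/2}.$$
An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\|f-\mathbb Ef\|_{L^m}\le CL\sqrt m$ for $m\ge1$ (see Davidson and Szarek, 2001).

**(F2)** An $r\times r$ standard Gaussian matrix satisfies $\Pr[\|G^{-1}\|\ge t]\le2.35\sqrt r/t$ (Sankar et al., 2006).

**(F3)** Let $Q$ be an $N\times N$ matrix with centered, jointly Gaussian entries. Put $\sigma^2=\max(\|\mathbb EQQ^\top\|,\|\mathbb EQ^\top Q\|)$, and let $v^2$ be the norm of the covariance matrix of the entries. Then
$$\mathbb E\|Q\|\le C(\sigma+v\log^{3/2}N)$$
(Bandeira et al., 2023, Corollary 2.2 and Lemma 2.5).

**(F4)** Let $Z_i$ be independent centered $N\times N$ matrices with $\|Z_i\|\le L$. Put $\sigma^2=\max(\|\sum\mathbb EZ_iZ_i^\top\|,\|\sum\mathbb EZ_i^\top Z_i\|)$. Then
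$$\Pr\Big[\Big\|\sum Z_i\Big\|\ge t\Big]\le2N\exp\Big(-\frac{t^2}{2\sigma^2+2Lt/3}\Big)$$
(Tropp, 2012).

### 3.3 Isotropic position

**(F5)** Let $a_1,\dots,a_N\in\mathbb R^\rho$ with $N\ge\rho$, and suppose that any $\rho$ of these vectors are linearly independent. Then there is an invertible matrix $L$ such that the unit vectors $\hat a_x=La_x/|La_x|$ satisfy $\operatorname{avg}_x\hat a_x\hat a_x^\top=I/\rho$ (Forster, 2002).

## 4 The Gate of a TT-Network

For two cores $A,A'$, define their *gate* to be the matrix

$$
B(A,A')_{(\alpha,j),(i,\gamma)}=(A_iA'_j)_{\alpha\gamma},
\qquad i,j\in[n],\quad\alpha,\gamma\in[r].
$$

The odd-even matricization is a product of such gates.

**Lemma 1.** *Let $\mathcal X$ be given by (1), and put $B_s=B(A^{(2s)},A^{(2s+1)})$. Then*

$$
M(\mathcal X)=(U\otimes I_n^{\otimes(k-1)})\,\hat B_1\cdots\hat B_{k-1}\,(I_n^{\otimes(k-1)}\otimes V),
$$

*where $\hat B_s=I_n^{\otimes(s-1)}\otimes B_s\otimes I_n^{\otimes(k-1-s)}$. In particular,*

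$$
\|M(\mathcal X)\|\le\|U\|\,\|V\|\prod_{s=1}^{k-1}\|B_s\|.
\tag{3}
$$

*Inequality (3) also holds when different positions use different sets of symbols.*

*Proof.* Read the product from left to right. The first factor replaces the row index $(i_1,i_3,\dots,i_{d-1})$ by $(\alpha_1,i_3,\dots,i_{d-1})$, with weight $(u_{i_1})_{\alpha_1}$.

The factor $\hat B_s$ replaces the adjacent pair $(\alpha_{2s-1},i_{2s+1})$ by $(i_{2s},\alpha_{2s+1})$, with weight $(A^{(2s)}_{i_{2s}}A^{(2s+1)}_{i_{2s+1}})_{\alpha_{2s-1}\alpha_{2s+1}}$.

The last factor replaces $\alpha_{d-1}$ by $i_d$, with weight $(v_{i_d})_{\alpha_{d-1}}$. Summing over the $\alpha$'s gives (1). Changing the symbol sets changes only the sizes of the factors. ∎

For exact representation, we need a core whose gate with itself is invertible.

**Lemma 2.** *For every $n\le r^2$ there is a complex core $A$ such that $B(A,A)$ is invertible.*

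*Proof.* Let $\omega$ be a primitive $r$-th root of unity. Identify the symbols with the set $S$ of the first $n$ pairs $(a,b)\in\{0,\dots,r-1\}^2$ in lexicographic order. Put

$$
(A_{(a,b)})_{\alpha\beta}=\omega^{(\alpha+a)(\beta+b)},\qquad\alpha,\beta\in\mathbb Z_r .
$$

Summing over the middle index gives

$$
(A_{(a,b)}A_{(a',b')})_{\alpha\gamma}=
\begin{cases}
r\,\omega^{b(\alpha+a)+a'(\gamma+b')},&\alpha+b'\equiv-(\gamma+a)\pmod r,\\
0,&\text{otherwise.}
\end{cases}
$$

The residue $\alpha+b'$ depends only on the row of the gate, and $-(\gamma+a)$ depends only on its column. So the gate splits into $r$ blocks, one for each common value $z$ of these residues.

In block $z$, the rows are indexed by $(a',b')\in S$, with $\alpha=z-b'$. The columns are indexed by $(a,b)\in S$, with $\gamma=-z-a$. The entries are

$$
r\,\omega^{a'(b'-z)}\cdot\omega^{-aa'-bb'}\cdot\omega^{b(z+a)}.
$$

Up to nonzero row and column scalings, each block is therefore the leading $n\times n$ submatrix of $F\otimes F$, where $F=(\omega^{-aa'})_{a',a}$.

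Every leading principal minor of $F$ is a nonzero Vandermonde determinant. Hence $F=F_1F_2$, with $F_1$ lower triangular, $F_2$ upper triangular, and both invertible. In lexicographic order, $F\otimes F=(F_1\otimes F_1)(F_2\otimes F_2)$ is a factorization of the same kind. All its leading principal submatrices are thus invertible. ∎

For approximation and classification, we need the norm of a random gate.

**Lemma 3.** *Let $r\ge2$, and let each of $A,A'$ have independent $N(0,1/r)$ entries. Suppose that $A'$ is either independent of $A$ or equal to $A$. Then*

$$
\big(\mathbb E\|B(A,A')\|^r\big)^{1/r}\le Cn/\sqrt p .
$$

*Proof.* Write $A=G/\sqrt r$, $A'=G'/\sqrt r$ and $Q=B(G,G')$. Since $n/\sqrt p=\max(\sqrt n,n/r)$, it suffices to bound the $L^r$ norm of $\|Q\|$ by $C(r\sqrt n+n)$.

Suppose first that the cores are independent. Let $H_1,H_2,H_3$ be the matricizations of the array $(G'_j)_{\beta\gamma}$ whose rows are indexed by $\beta$, $j$ and $\gamma$, respectively. Their sizes are $r\times nr$, $n\times r^2$ and $r\times nr$.

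Conditionally on $G'$, the matrix $Q$ is Gaussian, with

$$
\mathbb E_G\,QQ^\top=nI_r\otimes H_2H_2^\top,\qquad
\mathbb E_G\,Q^\top Q=rI_n\otimes H_3H_3^\top .
$$

The covariance matrix of its entries is a direct sum of copies of $H_1^\top H_1$. Also, $\|Q\|$ is $\|H_1\|$-Lipschitz in $G$. By (F3) and (F1),

$$
(\mathbb E_G\|Q\|^r)^{1/r}\le
C\Big(\sqrt n\,\|H_2\|+\sqrt r\,\|H_3\|+\big(\sqrt r+\log^{3/2}(nr)\big)\|H_1\|\Big).
$$

By (F1), the $L^r$ norm of $\|H_2\|$ is at most $C(\sqrt n+r)$. The $L^r$ norms of $\|H_1\|$ and $\|H_3\|$ are at most $C\sqrt{nr}$. Finally,

$$
\log^{3/2}(nr)\le C(nr)^{1/6}=C(\sqrt r)^{2/3}\big(\sqrt{n/r}\big)^{1/3}\le C\big(\sqrt r+\sqrt{n/r}\big).
$$

Substituting these estimates proves the independent case.

For equal cores, let $\tilde G$ be an independent copy of $G$. The cores $G_\pm=(G\pm\tilde G)/\sqrt2$ are independent and standard Gaussian. By bilinearity,

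$$
B(G,G)-B(\tilde G,\tilde G)=B(G_+,G_-)+B(G_-,G_+).
$$

By Jensen's inequality, the $L^r$ norm of $\|B(G,G)-\mathbb EB(G,G)\|$ is at most twice the bound for independent cores. The mean $\mathbb EB(G,G)$ has entries $\delta_{ij}\delta_{\alpha\gamma}$, so its norm is $1$. ∎

For orthogonal cores we use two representations of the group $O(r)$, $r\ge2$. The first is $\pi_1(A)=A$. The second is the action $\pi_2(A)W=AWA^\top$ on symmetric matrices of trace zero, written in an orthonormal basis. Both are nontrivial, orthogonal and absolutely irreducible, and their dimensions lie between $r$ and $r^2$.

**Lemma 4.** *Let $r\ge2$, $m\le r^2$ and $\pi\in\{\pi_1,\pi_2\}$. Let $A_i,A'_j$, for $i,j\in[m]$, be independent Haar matrices in $O(r)$. With probability at least $1-1/(2r)$, the gate with blocks $\pi(A_i)\pi(A'_j)$ has norm at most $C\sqrt m\log r$.*

*Proof.* Let $D=\dim\pi$, and regard $w_j=\pi(A'_j)/\sqrt D$ as a unit vector in $\mathbb R^{D^2}$. Schur orthogonality gives $\mathbb Ew_jw_j^\top=I/D^2$.

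Apply (F4) to the matrices $w_jw_j^\top-I/D^2$, with $L=1$ and $\sigma^2\le m/D^2\le1$. The Gram matrix $\Gamma$ of the $w_j$ then satisfies

$$
\|\Gamma\|=\Big\|\sum_jw_jw_j^\top\Big\|\le C\log r
$$

with probability at least $1-1/(4r)$.

Condition on such $A'_j$. Write the gate as $\sum_iZ_i$, where $Z_i$ keeps only the $i$-th block column. These matrices are independent and centered, and $\|Z_i\|=\sqrt m$. Orthogonality and Schur's lemma give

$$
\sum_i\mathbb EZ_i^\top Z_i=mI,\qquad\sum_i\mathbb EZ_iZ_i^\top=m\,\Gamma\otimes I_D .
$$

A second application of (F4), with $N=mD\le r^4$, gives the stated bound with failure probability at most $1/(4r)$. ∎

## 5 Theoretical Analysis

### 5.1 Exact representation

**Theorem 1.** *In both the shared and the unshared model, Lebesgue-almost every choice of cores gives*

$$
\operatorname{rank}_{CP}\mathcal X\ \ge\ \operatorname{rank}M(\mathcal X)\ =\ q\,p^{d/2-1}.
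$$

*No matricization of any tensor of the form (1) has larger rank.*

*If $n>(r-1)^2$, the complex CP-rank equals $qp^{d/2-1}$ almost everywhere. If $n\ge r^2$, the real CP-rank does too, and its value is $r^{d-1}$.*

*Proof.* *Upper bound for matricizations.* The mode-$t$ fibers of $\mathcal X$ span a space of some dimension $m_t$. By (1), we have $m_1,m_d\le q$, and $m_t\le p$ for the other modes.

The rank of a matricization is at most the product of the $m_t$ over its row modes. It is also at most the product over its column modes. Hence it is at most $(\prod_tm_t)^{1/2}\le qp^{k-1}$.

*Lower bound.* It suffices to find one complex example with shared cores and $\operatorname{rank}M(\mathcal X)=qp^{k-1}$. In either model, some minor of that size is then a nonzero polynomial in the cores, and its real zero set has measure zero.

By padding cores with zeros, we may replace $(n,r)$ by $(p,q)$. So assume $r\le n\le r^2$. Take $A$ from Lemma 2, and take $U,V$ of rank $r$.

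In Lemma 1, the first factor now has full column rank, the last has full row rank, and all the others are invertible of size $rn^{k-1}$. The product therefore has rank $rn^{k-1}$.

*Upper bound for the CP-rank.* Let $n>(r-1)^2$, which implies $q=r$. We claim that the matrices of a generic core lie in the span of $p$ rank-one matrices.

For $n\ge r^2$, use the real matrix units. For $n<r^2$, the rank-one matrices form an irreducible nondegenerate variety of dimension $2r-2$ in $\mathbb P^{r^2-1}(\mathbb C)$. The core spans a general linear space of codimension $r^2-n\le2r-2$. Such a space is spanned by its intersection with the variety (Harris, 1992, Proposition 18.10, applied repeatedly). This proves the claim.

Expand the cores at positions $3,5,\dots,d-1$ in these rank-one matrices, and expand $u_{i_1}$ in the standard basis. Then (1) becomes a sum of $rp^{k-1}$ terms of the form

$$
(u_{i_1})_\alpha\,(e_\alpha^\top A^{(2)}_{i_2}y_3)\,\phi_3(i_3)\,(z_3^\top A^{(4)}_{i_4}y_5)\cdots\phi_{d-1}(i_{d-1})\,(z_{d-1}^\top v_{i_d}).
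$$

Here $y_tz_t^\top$ is the matrix chosen at position $t$, and $\phi_t(i_t)$ is its coefficient in $A^{(t)}_{i_t}$. Each term has CP-rank at most one. ∎

The exceptional tensors in the lower bound lie in a proper algebraic subset of the irreducible variety parametrized by the cores. Since $qp^{k-1}\ge q^k$, this proves Hypothesis 1 of Khrulkov et al. (2018) in their formulation as well.

### 5.2 Approximation and classification

To pass from scores to labels, we use Forster's argument in the following form.

**Lemma 5.** *Let $T$ be a real $N\times N$ matrix. Suppose that a matrix of rank at most $R$, where $R\ge1$, agrees in sign with $T$. Then there is a matrix $Z$ such that*

$$
|Z_{xy}|\le1,\qquad T_{xy}Z_{xy}\ge0,\qquad\operatorname{avg}Z_{xy}^2\ge1/R,
$$

*and, for every $N\times N$ matrix $W$,*

$$
|\operatorname{avg}W_{xy}Z_{xy}|\le\|W\|/N,\qquad|\operatorname{avg}W_{xy}Z_{xy}^2|\le\|W\|/N.
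\tag{4}
$$

*In particular, if $\gamma>0$ and at most a fraction $\eta$ of the entries satisfy $|T_{xy}|\le\gamma$, then*

$$
\frac1R\le\eta+\frac{\|T\|}{\gamma N}.
\tag{5}
$$

*Proof.* Write the given matrix as $\langle a_x,b_y\rangle$, with vectors in $\mathbb R^\rho$ and $\rho=\min(R,N)$. A small perturbation preserves the required strict signs, puts the $a_x$ in general position, and makes every $b_y$ nonzero.

Take $L$ from (F5). Normalize $La_x$ and $L^{-\top}b_y$ to unit vectors $\hat a_x,\hat b_y$, and set $Z_{xy}=\langle\hat a_x,\hat b_y\rangle$. The signs are preserved, and $\operatorname{avg}Z_{xy}^2=1/\rho$.

For any unit vectors, $|\sum W_{xy}\langle\hat a_x,\hat b_y\rangle|\le N\|W\|$. Applying this also to $\hat a_x\otimes\hat a_x$ and $\hat b_y\otimes\hat b_y$ proves (4). Finally,

$$
\|T\|/N\ge\operatorname{avg}|T_{xy}||Z_{xy}|\ge\operatorname{avg}|T_{xy}|Z_{xy}^2\ge\gamma(1/R-\eta).\qquad∎
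$$

Inequality (5) is due to Razborov and Sherstov (2010).

**Theorem 2.** *Let the parameters of a TT-Network be independent standard Gaussians, and put*

$$
K=(cp)^{d/2}/r .
$$

*Consider the following two statements about all nonzero tensors $\mathcal Y$, where $R=\operatorname{rank}M(\mathcal Y)\le\operatorname{rank}_{CP}\mathcal Y$.*

*(a) $\ \langle\mathcal X,\mathcal Y\rangle^2\le\dfrac RK\,\|\mathcal X\|_F^2\,\|\mathcal Y\|_F^2$.*

*(b) If $\mathcal Y$ agrees in sign with $\mathcal X$, then $R\ge K^{1/4}$.*

*In the unshared model, both hold with probability at least $1-2^{-d}$. In the shared model, with probability at least $1-2^{-d}-Ce^{-cr}$, statement (a) holds, and so does (b) if $n\ge r$.*

*Proof.* If $p<16$, taking $c\le1/16$ makes $K\le1$, and both statements are trivial. So assume $n\ge16$ and $r\ge4$.

Rescaling the cores changes neither statement. We give the entries of $V$ variance $1$ and all other entries variance $1/r$.

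Put $\delta=4^{-d}$. We will discard events of total probability at most $6\delta\le2^{-d}$. In the shared model we will also discard events of probability at most $Ce^{-cr}$ that depend only on $A$.

For a prefix $w=(i_1,\dots,i_{d-1})$, define the hidden state by

$$
h(w)^\top=u_{i_1}^\top A^{(2)}_{i_2}\cdots A^{(d-1)}_{i_{d-1}}.
$$

Conditionally on all cores except $V$, the score $\langle h(w),v_j\rangle$ is Gaussian with variance $|h(w)|^2$. Thus

$$
\Pr_V\big[|\langle h(w),v_j\rangle|\le\gamma\big]\le\gamma/|h(w)|.
\tag{6}
$$

In the unshared model, $|h(w)|^2$ is distributed as a product of $d-1$ independent copies of $\chi_r^2/r$. Hence

$$
\mathbb E|h(w)|^{-2}=\big(r/(r-2)\big)^{d-1}\le2^d.
\tag{7}
$$

*Step 1: the spectral norm.* By (F1),

$$
\mathbb E\|U\|\,\mathbb E\|V\|\le2(n+r)/\sqrt r\le4n\sqrt{r/p}.
$$

In the unshared model, the factors in (3) are independent, and Lemma 3 bounds the mean of each $\|B_s\|$. In the shared model, Lemma 3 and Markov's inequality give $\|B(A,A)\|\le Cn/\sqrt p$ with probability at least $1-e^{-r}$, and we condition on such an $A$.

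In either case, Markov's inequality shows that, outside an event of probability $\delta$,

$$
\|M(\mathcal X)\|\le C^d\sqrt r\,(n/\sqrt p)^k.
\tag{8}
$$

*Step 2: the Frobenius norm.* We first show that $\operatorname{avg}_w|h(w)|^2\ge c^d$ outside an event of probability $\delta$. In the unshared model this follows from (7), Markov's inequality and

$$
\big(\operatorname{avg}|h|^2\big)^{-1}\le\operatorname{avg}|h|^{-2}.
$$

In the shared model, apply (F1) to the $nr\times r$ matrix formed by stacking the $A_i^\top$. With probability at least $1-e^{-r/2}$, its smallest singular value is at least $\sqrt n-2\ge\sqrt n/2$. Then $\operatorname{avg}_i|A_i^\top h|^2\ge|h|^2/4$ for every $h$, so

$$
\operatorname{avg}_w|h(w)|^2\ge4^{-(d-2)}\operatorname{avg}_i|u_i|^2.
$$

Since $\mathbb E|u_i|^{-2}\le2$, the last average is at least $\delta/2$ outside an event of probability $\delta$.

Now give each pair $(w,j)$ the weight $|h(w)|^2$. By (6), the pairs with $|\langle h(w),v_j\rangle|\le\delta|h(w)|$ carry, in expectation over $V$, at most a fraction $\delta$ of the total weight. With probability at least $1-2\delta$, they carry at most half. In that case,

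$$
\|\mathcal X\|_F^2\ge\tfrac12\delta^2n^d\operatorname{avg}_w|h(w)|^2\ge c^dn^d.
\tag{9}
$$

The nuclear norm of $M(\mathcal Y)$ is at most $\sqrt R\,\|\mathcal Y\|_F$. Therefore

$$
\langle\mathcal X,\mathcal Y\rangle^2\le R\,\|M(\mathcal X)\|^2\|\mathcal Y\|_F^2 .
$$

Together with (8) and (9), this proves (a).

*Step 3: few hidden states are short.* Agreement in sign passes to subtensors. We may therefore keep only the first $p$ symbols. We claim that there is a set $S\subseteq[p]$ with $|S|\ge p/2$ such that

$$
\mathbb E\ \operatorname{avg}_{w\in S^{d-1}}|h(w)|^{-1}\le30^d.
\tag{10}
$$

In the unshared model, take $S=[p]$ and use (7).

In the shared model, $S$ will depend on $A$, and the expectation in (10) is conditional on $A$. Here $r\le p\le r^2$. We impose two conditions on $A$.

First, for all distinct $i,j\in[p]$, the $2r\times r$ stack of $A_i^\top$ and $A_j^\top$ has smallest singular value at least $1/5$. By (F1), this fails with probability at most $r^4e^{-r/50}$. When it holds, every unit vector $h$ has **at most one** symbol $i$ with $|A_i^\top h|<1/10$.

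Second, the set $S=\{i\in[p]:\|A_i^{-1}\|\le10r\}$ has at least $p/2$ elements. By (F2), the symbols belong to $S$ independently, each with probability at least $3/4$. Hoeffding's inequality bounds the failure probability by $e^{-p/8}\le e^{-r/8}$.

Under these two conditions, every nonzero vector $h$ satisfies

$$
\operatorname{avg}_{i\in S}|A_i^\top h|^{-1}\le\Big(10+\frac{10r}{|S|}\Big)|h|^{-1}\le30\,|h|^{-1}.
$$

This estimate is uniform in $h$, so it can be iterated even though the same matrices recur along the sequence. Since $\mathbb E|u_i|^{-1}\le\sqrt2$, we obtain (10).

*Step 4: signs.* Let $T$ be the submatrix of $M(\mathcal X)$ that uses only symbols from $S$. It is square of size $N\ge(p/2)^k$. Step 1, applied to the first $p$ symbols, gives $\|T\|\le C^d\sqrt r\,p^{k/2}$ outside one more event of probability $\delta$.

Set $\gamma=(r/p^k)^{1/4}$. By (6), (10) and Markov's inequality, the fraction of entries of $T$ with absolute value at most $\gamma$ is at most $30^d\gamma/\delta$, outside an event of probability $\delta$. Now (5) gives

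$$
\frac1R\le C^d\Big(\gamma+\frac{\sqrt{r/p^k}}{\gamma}\Big)=2C^d\,(r/p^k)^{1/4}.
$$

This proves (b), after decreasing the constant $c$ in the definition of $K$. ∎

The fourth root in (b) comes from discarding the scores close to zero. With orthogonal weights, we can instead control the squared scores directly, which doubles the exponent.

**Theorem 3.** *Let $n,r\ge2$, and let the shared core consist of independent Haar matrices $A_1,\dots,A_n\in O(r)$. With probability at least $1-1/r$, the following holds simultaneously for all even $d\ge4$ and all nonzero end cores $U,V$. Every nonzero $\mathcal Y$ that agrees in sign with $\mathcal X$ satisfies*

$$
\operatorname{rank}_{CP}\mathcal Y\ \ge\ \operatorname{rank}M(\mathcal Y)\ \ge\ \frac1{2r}\Big(\frac{c\sqrt p}{\log r}\Big)^{d/2-1}.
$$

*Proof.* Fix two disjoint sets of $m=\lfloor p/2\rfloor$ symbols. Use the first set at the even interior positions and the second at the odd interior positions.

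By Lemma 4, with probability at least $1-1/r$, the resulting gates for both $\pi_1$ and $\pi_2$ have norm at most $\lambda m$, where $\lambda=C\log r/\sqrt m$. This event does not depend on $d$, $U$ or $V$.

Fix first and last symbols with nonzero end vectors, and normalize these vectors to unit vectors $u,v$. Let $T$ be the matrix of the remaining scores,

$$
T_{xy}=\sqrt r\,u^\top A_{i_2}\cdots A_{i_{d-1}}v ,
$$

where $x$ and $y$ collect the odd and even interior symbols. It is a positive multiple of a submatrix of $M(\mathcal X)$. Its size is $N=m^{k-1}$, and $|T_{xy}|\le\sqrt r$.

Conjugation by an orthogonal matrix fixes the identity and preserves the trace. Therefore

$$
W_{xy}:=T_{xy}^2-1=r\,\Big\langle uu^\top-\tfrac1rI,\ \pi_2(A_{i_2})\cdots\pi_2(A_{i_{d-1}})\big(vv^\top-\tfrac1rI\big)\Big\rangle .
$$

So $W/r$ is also the matricization of a Tensor Train, with end vectors of norm at most $1$. Applying (3) to both trains gives

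$$
\|T\|/N\le\sqrt r\,\lambda^{k-1},\qquad\|W\|/N\le r\lambda^{k-1}.
$$

Take $Z$ from Lemma 5, with $R=\operatorname{rank}M(\mathcal Y)$. Since $0\le T_{xy}Z_{xy}\le\sqrt r$, inequality (4) yields

$$
\begin{aligned}
\frac1R\le\operatorname{avg}Z_{xy}^2
&=\operatorname{avg}T_{xy}^2Z_{xy}^2-\operatorname{avg}W_{xy}Z_{xy}^2\\
&\le\sqrt r\,\operatorname{avg}T_{xy}Z_{xy}+r\lambda^{k-1}
\ \le\ 2r\lambda^{k-1}.
\end{aligned}
$$

As $m\ge p/3$, this proves the theorem. ∎

Table 1 collects the bounds for the case of many features.

**Table 1.** Width required of a shallow network when $n\ge r^2$.

| Requirement | TT-Network | Width | Source |
|---|---|---|---|
| Same scores | almost every, unshared | $\ge r^{d/2}$ | Khrulkov et al. (2018) |
| Same scores | almost every, shared or unshared | $=r^{d-1}$ | Theorem 1 |
| Correlation at least $\varepsilon$ | Gaussian, shared or unshared | $\ge\varepsilon^2c^dr^{d-1}$ | Theorem 2a |
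| Same labels | Gaussian, shared or unshared | $\ge c^dr^{(d-1)/4}$ | Theorem 2b |
| Same labels | Haar orthogonal, shared | $\ge(cr/\log r)^{d/2-1}/(2r)$ | Theorem 3 |

**Why the classification bounds are probabilistic.** They cannot hold for Lebesgue-almost every choice of cores. Cores with positive entries form an open set, and the networks in this set agree in sign with a CP-Network of width one.

**The case of other activation functions.** Our bounds concern $\operatorname{rank}M(\mathcal Y)$, so they also apply outside the class of CP-Networks. Consider a network with one hidden layer,

$$
\mathcal Y^{i_1\dots i_d}=\sum_{\nu=1}^H\sigma_\nu\Big(\sum_{t=1}^dw_{\nu t}(i_t)\Big),
$$

where the $\sigma_\nu$ are arbitrary real functions and the weights are integers of absolute value at most $w_{\max}$. In each unit, the sum over odd positions takes at most $dw_{\max}+1$ values. Hence $\operatorname{rank}M(\mathcal Y)\le H(dw_{\max}+1)$. All our lower bounds apply to $H$ after division by $dw_{\max}+1$. This reduction follows Forster et al. (2001).

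## 6 Related work

Bounding the CP-rank by a matricization, and passing from one example to almost every network, follows Cohen et al. (2016) and Khrulkov et al. (2018). Khrulkov et al. (2019) extended the comparison to rectifier networks, again for exact representation. Levine et al. (2017) and Lizaire et al. (2026) study a different question, the effect of stacking recurrent layers.

Generic matricization ranks of tensor networks are also studied under the name *quantum max-flow*. Cui et al. (2016) determine them for independent tensors when all dimensions are powers of one integer. In particular, the value $r^{d-1}$ for unshared cores and $n\ge r^2$ is not new. Our gate is the flow map of the bridge graph. Gesmundo et al. (2024) computed its generic rank for two independent tensors, and their result together with Lemma 1 gives the unshared rank formula in Theorem 1.

The additional content of Lemma 2 is that the two tensors can be equal. This is not automatic. For periodic chains, Gesmundo et al. (2018) show that equal tensors can force the odd-even rank below the min-cut. Hastings (2017) treats equal tensors in the limit of large dimensions. Lemma 1 is similar in form to the sequential circuit description of matrix product states (Schön et al., 2005).

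The closest results to Theorem 2a are entropy bounds for disconnected subsystems. Rolandi and Wilming (2020) prove extensive Rényi entropies for generic translation-invariant matrix product states. Haferkamp et al. (2021) give quantitative bounds for independent random isometric cores. Such estimates already imply exponential lower bounds for approximation in those models. Theorem 2a gives an explicit rate for a shared Gaussian core, matching the exact rank up to $C^d$ when $n\ge r^2$. The decoupling in Lemma 3 is standard, and Lancien and Pérez-García (2022) use this kind of argument for random transfer operators.

The spectral method for signs is due to Forster (2002). It was extended to matrices with small entries by Razborov and Sherstov (2010). Forster's bound applies to particular functions with small Tensor Trains, such as the inner product modulo two. We know of no earlier lower bound for reproducing the labels of a typical TT-Network.

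## 7 Conclusion

The exponential advantage of recurrent TT-Networks over shallow networks survives weight sharing. For random weights and sufficiently large $n$ and $r$ in the ranges above, it also survives when the shallow network only has to approximate the scores or reproduce the labels.

Several questions remain. We do not determine the generic CP-rank for $n\le(r-1)^2$, where Theorem 1 shows that ordinary matricizations can give nothing more. The probabilistic bounds contain unspecified absolute constants and are uninformative for very small $n$ or $r$. Finally, for $n\ge r^2$, the width needed to reproduce the labels of a random orthogonal network lies between $r^{(1/2-o(1))d}$ and $r^{d-1}$, and we do not know its exact exponent.
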